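# Noise robustness of deterministic causal inference by one change of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniušis et al. [2010] showed that an effect whose entropy is lower than that of its cause keeps this property under additive noise, up to an explicit variance threshold. We give a short proof of their theorem, with the same hypotheses and the same threshold, that imports no theorem of information theory. The idea is that the entropy created by Gaussian noise equals the average log-slope of one monotone map. Jensen's inequality, an integration by parts and the Cauchy–Schwarz inequality then give the sharp bound. The argument needs no smoothing, allows densities with zeros, and also yields a threshold for some effects with infinite Fisher information.

## 1 Introduction

Suppose that two real random variables are linked by an invertible function, $Y=f(X)$, and that we want to know which one is the cause. Information Geometric Causal Inference [Daniušis et al., 2010] normalizes both variables and declares the one with the smaller differential entropy $S$ to be the effect. Noise in the effect raises its entropy and may reverse this decision. Theorem 1 of Daniušis et al. gives a range of noise levels in which this cannot happen. Its substance is the bound

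$$S(p_{Y+\sqrt\sigma Z})-S(p_Y)\le \tfrac12\log\bigl(1+\sigma J(Y)\bigr), \tag{1}$$

where $Z\sim N(0,1)$ is independent of $Y$ and $J$ is the Fisher information.

We know of three earlier routes to this bound. (i) Daniušis et al. integrate de Bruijn's identity over the noise level and bound the integrand by the convolution inequality for Fisher information [Stam, 1959, Blachman, 1965]. (ii) The bound is the tangent-line form of the concavity of entropy power [Costa, 1985] and a special case of a reverse entropy power inequality; Courtade [2016, Section 2.2] gives both derivations. (iii) It is a special case of an inequality of Efroimovich [1979]. Aras et al. [2019] prove that inequality by applying the logarithmic Sobolev inequality [Gross, 1975] to posterior distributions and then optimizing over a rescaling. Each route delegates the main work to a substantial theorem.

The idea of our proof is the following. Once the noisy effect $W=Y+\sqrt\sigma Z$ has been observed, $Z$ is no longer standard Gaussian. We stretch it until it is standard Gaussian again, and read off the entropy gain from the amount of stretching.

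**Example 1 (Gaussian effect)**
Let $Y\sim N(0,v)$, so that $J(Y)=1/v$. Given $W$, the noise $Z$ is Gaussian with variance $v/(v+\sigma)$. The map that standardizes it has slope $\sqrt{1+\sigma/v}$. Both sides of (1) equal the logarithm of this slope.

The ingredients have precedents. We condition on the observation as in route (iii), which is the closest earlier work. The standardizing map is that of Rosenblatt [1952], familiar from nonlinear independent component analysis [Hyvärinen and Pajunen, 1999]. Taking the logarithm of a transport equation and then integrating by parts is how Cordero-Erausquin [2002] proves the logarithmic Sobolev inequality. Rioul [2017] combines such a change of variables with Jensen's inequality to prove the entropy power inequality. Our contribution is to apply these devices directly to the noise given $W$. The Gaussian terms then cancel, and none of the intermediate theorems is needed.

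Sections 2 and 3 contain the whole proof.

## 2 Entropy gain in terms of slopes

Write $p=p_Y$. If $p$ is locally absolutely continuous, its score is $\rho=p'/p$, set to $0$ where $p=0$, and $J(Y)=\mathbb E\,\rho(Y)^2$. Otherwise $J(Y)=\infty$, as usual. Since zeros of $p$ are minima, $p'=\rho p$ holds almost everywhere.

In this section we assume that $\sigma>0$, that the score exists with $\mathbb E|\rho(Y)|<\infty$, and that $S(p_Y)<\infty$. Then $p\le\int|p'|<\infty$, so $p$ is bounded and $\log p(Y)$ is integrable.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The density $q(w)=\mathbb E\,p(w-\sqrt\sigma Z)$ of $W=Y+\sqrt\sigma Z$ is positive and bounded. Given $W=w$, the noise $Z$ has the continuous density

$$r_w(z)=\frac{p(w-\sqrt\sigma z)\,\phi(z)}{q(w)}. \tag{2}$$

Let $F_w$ be its distribution function. On the interval where $0<F_w<1$, define the nondecreasing $C^1$ map $T_w=\Phi^{-1}\circ F_w$. Given $W$, the variable $F_W(Z)$ is uniform on $(0,1)$, and therefore

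$$G:=T_W(Z)\sim N(0,1).$$

**Lemma 1 (entropy gain as average log-slope)**

$$S(p_W)-S(p_Y)=\mathbb E\log T_W'(Z).$$

**Proof**: Differentiating $\Phi\circ T_w=F_w$ gives $\phi(T_w)\,T_w'=r_w$. By (2), almost surely

$$\log T_W'(Z)=\log p(Y)-\log q(W)+\tfrac12\,(G^2-Z^2).$$

Take expectations and use $\mathbb E\,G^2=\mathbb E\,Z^2$. This is legitimate because $-\log q(W)$ is bounded below and the other terms on the right are integrable. □

**Lemma 2 (average slope)**

$$\mathbb E\,T_W'(Z)\le\mathbb E\,\bigl|G\,\bigl(Z+\sqrt\sigma\rho(Y)\bigr)\bigr|.$$

**Proof**: We integrate by parts, using Tonelli's theorem so that no boundary terms arise. Fix $w$ and drop it from the notation. Let $(a,b)$ be the domain of $T$, and choose $m$ with $T(m)=0$. The density $r$ is continuous, vanishes outside $(a,b)$ and is bounded by a multiple of $\phi$. It therefore tends to $0$ at $a$ and at $b$. Thus $r(z)\le\int_z^b|r'|$, and

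$$\int_m^b T'(z)\,r(z)\,dz\le\int_m^b|r'(t)|\int_m^t T'(z)\,dz\,dt=\int_m^b|T(t)\,r'(t)|\,dt.$$

The same holds on $(a,m)$, using $r(z)\le\int_a^z|r'|$. Hence $\int_a^b T'r\le\int_a^b|Tr'|$. By (2),

$$r'(z)=-\bigl(z+\sqrt\sigma\rho(w-\sqrt\sigma z)\bigr)\,r(z)\quad\text{a.e.},$$

so this is the claim conditionally on $W=w$. Now average over $w$. □

## 3 Robustness to small noise

For a variable $V$ with finite variance, let $D_G(p_V)$ be the relative entropy of $p_V$ with respect to the Gaussian of the same mean and variance. Written out,

$$D_G(p_V)=\tfrac12\log(2\pi e\operatorname{Var}V)-S(p_V).$$

Daniušis et al. admit any noise $E$ that is independent of $Y$, has mean $0$ and variance $1$, and satisfies their condition (16), namely

$$D_G(p_{Y+\sqrt\sigma E})\ge D_G(p_{Y+\sqrt\sigma Z}). \tag{3}$$

This condition presupposes that $Y$ has finite variance.

**Theorem 1** [Daniušis et al., 2010] *Let $Y=f(X)$ satisfy $S(p_Y)<S(p_X)$. Suppose that the noise $E$ is as above and that*

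$$0\le\sigma<\frac{e^{2S(p_X)-2S(p_Y)}-1}{J(Y)}. \tag{4}$$

*Then $S(p_{Y+\sqrt\sigma E})<S(p_X)$.*

**Proof**: The case $\sigma=0$ is trivial, and the range (4) is empty if $J(Y)=\infty$. In all other cases the assumptions of Section 2 hold. The two variables in (3) have the same variance, so (3) says that $S(p_{Y+\sqrt\sigma E})\le S(p_W)$. Moreover,

$$
\begin{aligned}
S(p_W)-S(p_Y)&\le\log\mathbb E\,T_W'(Z) &&\text{(Lemma 1, Jensen)}\\
&\le\log\mathbb E\,\bigl|G\,(Z+\sqrt\sigma\rho(Y))\bigr| &&\text{(Lemma 2)}\\
&\le\tfrac12\log\mathbb E\,\bigl(Z+\sqrt\sigma\rho(Y)\bigr)^2 &&\text{(Cauchy–Schwarz, }\mathbb E\,G^2=1)\\
&=\tfrac12\log\bigl(1+\sigma J(Y)\bigr) &&(Z\text{ centered and independent of }Y).
\end{aligned}
$$

By (4), the last expression is smaller than $S(p_X)-S(p_Y)$. □

## 4 Special cases

### 4.1 Gaussian effect and Gaussian noise

By Example 1, the bound (1) is an equality for Gaussian $Y$. With $E=Z$, the conclusion of Theorem 1 then fails as soon as $\sigma$ reaches the threshold in (4). The threshold therefore cannot be enlarged in general.

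### 4.2 Large noise

Conditioning on $Y$ reduces entropy, so $S(p_W)\ge\frac12\log(2\pi e\sigma)$. Inserting this into (1) and letting $\sigma\to\infty$ gives

$$e^{2S(p_Y)}J(Y)\ge2\pi e.$$

This is the inequality of Stam [1959], which is equivalent to the Gaussian logarithmic Sobolev inequality on the line [Carlen, 1991]. Every proof of (1) thus also establishes that inequality, and a derivation that cites it leaves the main difficulty inside the citation. In our proof this work is done by Lemmas 1 and 2.

### 4.3 Effects with infinite Fisher information

The two lemmas use only the first moment of the score. Let $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$. In place of the Cauchy–Schwarz step, use the triangle inequality, $\mathbb E|GZ|\le1$, and Hölder's inequality. This gives

$$S(p_W)-S(p_Y)\le\log\bigl(1+\sqrt\sigma\,\|Z\|_\beta\,\|\rho(Y)\|_\alpha\bigr).$$

The conclusion of Theorem 1 therefore also holds when (4) is replaced by

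$$\sqrt\sigma\,\|Z\|_\beta\,\|\rho(Y)\|_\alpha<e^{S(p_X)-S(p_Y)}-1. \tag{5}$$

For instance, let $X$ be uniform on $[0,1]$ and let $f$ be the quantile function of $p(y)=6y(1-y)$ on $[0,1]$. Then $S(p_Y)=\frac53-\log6<0=S(p_X)$, and

$$\mathbb E|\rho(Y)|^\alpha=6\int_0^1|1-2y|^\alpha\bigl(y(1-y)\bigr)^{1-\alpha}dy$$

is finite exactly when $\alpha<2$. Here (4) admits no noise at all, whereas (5) admits an interval of positive noise levels.

## 5 Discussion

We have derived the robustness theorem from one identity and three elementary estimates, all at a fixed noise level. Neither the theorem nor the bound (1) is new. What is saved becomes clear when each earlier proof is written out together with the results it cites.

Route (i) has to differentiate the entropy along the heat flow, control it as the noise tends to zero, and prove the convolution inequality by projecting scores. Route (ii) needs de Bruijn's identity as well, together with a refined entropy power inequality. Route (iii) has to prove the logarithmic Sobolev inequality, compute the relative entropy and relative Fisher information of the posteriors, and optimize a scale to reach the logarithm in (1).

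In the present proof the logarithm comes directly from Jensen's inequality, and the sharp constant comes from $G$ and $Z$ having the same distribution. The only functions differentiated are the explicit density $r_w$ and the map $T_w$, which is why no approximation argument is required.
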